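# A Simple Proof that Time Reversal Makes AR(1) Residuals More Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Hernández-Lobato, Morales-Mombiela and Suárez: in a causal AR(1) process, reversing time shrinks every nonzero cumulant of the residuals of order higher than two. After a rescaling, the next value of the series and the reversed residual are an orthogonal transformation of the current value and the noise. This transformation contracts the sum of the magnitudes of the two cumulants, and the contribution of the series cancels by stationarity. No cumulant has to be computed. The same proof shows that the reversed residuals are strictly closer to a Gaussian in a Fourier metric, for every non-Gaussian noise with a finite third moment.

## 1 Introduction

The residuals of a linear model carry information about the direction of time. For a causal AR(1) process, the cumulants of order $n>2$ are smaller in magnitude when the model is fitted backward than when it is fitted forward [Hernández-Lobato *et al.*, 2011, Theorem 3.1]. These cumulants vanish for a Gaussian, so the theorem justifies choosing the ordering whose residuals are further from normality.

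The original argument obtains the ratio of the backward cumulant to the forward one as an explicit rational function of the autoregressive coefficient. That this function has modulus less than one is then stated and illustrated with plots. Another route, standard in blind deconvolution, expands the reversed residual as an infinite series in the noise and takes cumulants term by term.

We show that both computations can be avoided. The residual is estimated together with the next value of the series, and the theorem follows from one inequality and one cancellation. The proof treats all orders and both signs of the coefficient at once. It adapts a device from independent component analysis (ICA) and from entropy-based causal inference, as explained in Section 5.

## 2 Time Reversal in AR(1) Processes

Consider a stationary causal process

$$X_{t+1}=\phi X_t+\epsilon_{t+1}\,,\qquad 0<|\phi|<1\,,\quad t\in\mathbb Z\,, \tag{1}$$

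with identically distributed noise. From causality we use only that $\epsilon_{t+1}$ is independent of $X_t$. From stationarity we use only that all the $X_t$ have the same distribution.[^1] The time-reversed residuals are

$$\tilde\epsilon_t=X_t-\phi X_{t+1}=(1-\phi^2)X_t-\phi\,\epsilon_{t+1}\,. \tag{2}$$

The value $\phi=0$, for which $\tilde\epsilon_t=\epsilon_t$, is excluded in the original theorem as well.

If the noise has a finite $n$-th absolute moment, so do $X_t$ and $\tilde\epsilon_t$. Indeed, the series $\sum_{j\ge0}\phi^j\epsilon_{t-j}$ converges absolutely in $L^n$. Its sum is $X_t$, because its first $m$ terms add up to $X_t-\phi^mX_{t-m}$, and $\phi^mX_{t-m}\to0$ in probability.

[^1]: Weak stationarity is enough. Iterating (1) in terms of characteristic functions gives $f_{X_t}(\omega)=f_{X_{t-m}}(\phi^m\omega)\prod_{j=0}^{m-1}f_\epsilon(\phi^j\omega)$. The first factor tends to 1 as $m\to\infty$, so the distribution of $X_t$ does not depend on $t$.

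## 3 Main Result

Fix an integer $n>2$. Let $Y$ have a finite $n$-th absolute moment and characteristic function $f_Y$. Its $n$-th cumulant is $\kappa_n(Y)=i^{-n}(\log f_Y)^{(n)}(0)$, and we write $N(Y)=|\kappa_n(Y)|$. For two independent variables of this kind, $f_{aY+bZ}(\omega)=f_Y(a\omega)f_Z(b\omega)$. Hence $\kappa_n(aY+bZ)=a^n\kappa_n(Y)+b^n\kappa_n(Z)$, and

$$N(aY+bZ)\le|a|^nN(Y)+|b|^nN(Z)\,. \tag{3}$$

Put $s=\sqrt{1-\phi^2}$ and $\rho_n=|\phi|^n+s^n$. Since $|\phi|$ and $s$ lie in $(0,1)$, we have $\rho_n<\phi^2+s^2=1$.

**Theorem 3.1.** *For every $n>2$ such that $\mathbf E|\epsilon_t|^n<\infty$,*

$$|\kappa_n(\tilde\epsilon_t)|\le\rho_n\,|\kappa_n(\epsilon_t)|\,.$$

*In particular, $|\kappa_n(\tilde\epsilon_t)|<|\kappa_n(\epsilon_t)|$ unless both cumulants are zero.*

*Proof.* Write (1) and (2) in terms of the independent variables $sX_t$ and $\epsilon_{t+1}$:

$$
\begin{aligned}
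sX_{t+1}&=\phi\,(sX_t)+s\,\epsilon_{t+1}\,,\\
\tilde\epsilon_t&=s\,(sX_t)-\phi\,\epsilon_{t+1}\,.
\end{aligned}\tag{4}
$$

Apply (3) to the two lines and add:

$$N(sX_{t+1})+N(\tilde\epsilon_t)\;\le\;\rho_nN(sX_t)+\rho_nN(\epsilon_{t+1})\;\le\;N(sX_t)+\rho_nN(\epsilon_t)\,.$$

By stationarity, the terms $N(sX_{t+1})$ and $N(sX_t)$ cancel. □

This is the full statement of [Hernández-Lobato *et al.*, 2011, Theorem 3.1]. The exception for zero cumulants is left implicit there and cannot be removed: if $\kappa_n(\epsilon_t)=0$, as for symmetric noise and odd $n$, no strict decrease is possible.

The proof has a geometric reading. The map (4) is a reflection of the plane, so it preserves the sum of the two variances. In a cumulant of higher order its coefficients are raised to a higher power, and the corresponding sum decreases. A stationary series cannot account for any of this decrease, so all of it falls on the residual.

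## 4 Gaussianity Measures

A single cumulant can vanish for a non-Gaussian variable, so it is useful to have the result for a true distance. The proof above uses the inequality (3) and not the exact additivity of cumulants. It therefore applies to any finite nonnegative function of the distribution that satisfies (3). Inequalities of this form are characteristic of ideal metrics [Zolotarev, 1976].

An example is the Fourier metric of [Gabetta *et al.*, 1995]. Suppose that $\mathbf E|Y|^3<\infty$, and let $g_Y$ be the characteristic function of the Gaussian with the mean and variance of $Y$. Define

$$D(Y)=\sup_{\omega\ne0}\frac{|f_Y(\omega)-g_Y(\omega)|}{|\omega|^3}\,.$$

The functions $f_Y$ and $g_Y$ agree to second order at the origin and have bounded third derivatives, so $D(Y)$ is finite. It is zero exactly when $Y$ is Gaussian, counting constants as Gaussian.

**Corollary 4.1.** *If $\mathbf E|\epsilon_t|^3<\infty$, then $D(\tilde\epsilon_t)\le\rho_3D(\epsilon_t)$. In particular, $D(\tilde\epsilon_t)<D(\epsilon_t)$ whenever the noise is not Gaussian.*

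*Proof.* For independent $Y$ and $Z$ we have $g_{aY+bZ}(\omega)=g_Y(a\omega)g_Z(b\omega)$. Characteristic functions have modulus at most one, so

$$|f_{aY+bZ}(\omega)-g_{aY+bZ}(\omega)|\le|f_Y(a\omega)-g_Y(a\omega)|+|f_Z(b\omega)-g_Z(b\omega)|\,.$$

Dividing by $|\omega|^3$ shows that $D$ satisfies (3) with $n=3$. The proof of Theorem 3.1 now applies with $D$ in place of $N$. □

## 5 Related Work

In [Hernández-Lobato *et al.*, 2011], the joint cumulant generating function of $\tilde\epsilon_t$ and $X_{t+1}$ is expanded to obtain

$$\kappa_n(\tilde\epsilon_t)=c_n(\phi)\,\kappa_n(\epsilon_t)\,,\qquad c_n(\phi)=(-\phi)^n+\frac{(1-\phi^2)^n}{1-\phi^n}\,. \tag{5}$$

The closest argument to ours is the shorter derivation of (5) in [Hernández-Lobato *et al.*, 2016, Section 2.1]. It also starts from (2) and the additivity of cumulants. It then solves for $\kappa_n(X_t)$ and substitutes the solution into $\kappa_n(\tilde\epsilon_t)$. A third step, the bound $|c_n(\phi)|<1$, is supported in both places by plots. That step is elementary, and we supply it in Appendix A. Our proof replaces the solution, the substitution and the estimate of $c_n$ by the addition of two inequalities. In exchange, it gives only an upper bound on the ratio. Formula (5) is still needed to find the values of $\phi$ at which the effect is strongest.

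For i.i.d. noise, the reversed residuals form an all-pass process, a class studied in [Breidt *et al.*, 2001]. The theorem can then be deduced from the principle of blind deconvolution that a filter of unit energy cannot increase the magnitude of a higher cumulant [Donoho, 1981; Shalvi and Weinstein, 1990]. This route, also written out in Appendix A, requires finding the infinitely many coefficients of the filter, summing their squares, and passing cumulants through the infinite sum. We keep its comparison of $n$-th powers with squares, but apply it only to the two numbers $|\phi|$ and $s$.

Summing a measure of non-Gaussianity over the outputs of an orthogonal map is the idea behind the contrast functions of ICA [Comon, 1994]. Sums of absolute cumulants appear in [Moreau and Macchi, 1996]. Recently, [Laplante *et al.*, 2026] wrote standardized regression residuals as an orthogonal mixture of the noises, and identified causal orders from a sum of squared Wasserstein distances to the Gaussian. The realization of an AR(1) step as a rotation of the state and the noise appears in [Janzing, 2010]. The cancellation of equal marginal terms is how the entropy version of the Gaussianization effect is obtained [Hyvärinen and Smith, 2013; Hernández-Lobato *et al.*, 2016]. Our contribution is to combine these ideas into a direct proof of the cumulant theorem. None of the results cited in this section is used in that proof.

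## 6 Concluding Remarks

We have proved that time reversal shrinks the higher cumulants of AR(1) residuals, without evaluating those cumulants. The proof rests on the orthogonal form (4) of the model, the subadditivity (3), and the fact that $X_t$ and $X_{t+1}$ have the same distribution. Each order requires only the corresponding moment of the noise. Because subadditivity is enough, the same argument gives a strict decrease of a metric distance to the Gaussian.

## A Derivations

For comparison, we complete the two earlier routes described in Section 5. Nothing here is needed for Sections 3 and 4. Both routes also rely on the moment check of Section 2 and on the additivity of cumulants.

*Through the exact ratio.* Taking cumulants in (1) gives $\kappa_n(X_t)=\phi^n\kappa_n(X_t)+\kappa_n(\epsilon_t)$, so $\kappa_n(X_t)=\kappa_n(\epsilon_t)/(1-\phi^n)$. Taking cumulants in (2) gives $\kappa_n(\tilde\epsilon_t)=(1-\phi^2)^n\kappa_n(X_t)+(-\phi)^n\kappa_n(\epsilon_t)$. Substitution yields (5). Finally, $1-\phi^n\ge1-|\phi|^n>1-\phi^2$, and therefore

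$$|c_n(\phi)|\le|\phi|^n+(1-\phi^2)^{n-1}<\phi^2+(1-\phi^2)=1\,.$$

*Through the all-pass filter.* Assume that the noise is i.i.d. Inserting the series for $X_t$ in (2) gives $\tilde\epsilon_t=\sum_{j\ge-1}a_j\epsilon_{t-j}$, where $a_{-1}=-\phi$ and $a_j=(1-\phi^2)\phi^j$ for $j\ge0$. Summing a geometric series, we get

$$\sum_j a_j^2=\phi^2+\frac{(1-\phi^2)^2}{1-\phi^2}=1\,.$$

The expansion converges in $L^n$, and $\kappa_n$ is a polynomial in the first $n$ moments. Additivity thus passes to the limit, giving $\kappa_n(\tilde\epsilon_t)=\kappa_n(\epsilon_t)\sum_ja_j^n$. Since every $|a_j|<1$, we obtain $|\sum_ja_j^n|<\sum_ja_j^2=1$.

## References

[Breidt *et al.*, 2001] F. J. Breidt, R. A. Davis, and A. A. Trindade. Least absolute deviation estimation for all-pass time series models. *Annals of Statistics*, 29(4):919–946, 2001.

[Comon, 1994] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

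[Donoho, 1981] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, pages 565–608. Academic Press, 1981.

[Gabetta *et al.*, 1995] E. Gabetta, G. Toscani, and B. Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *Journal of Statistical Physics*, 81:901–934, 1995.

[Hernández-Lobato *et al.*, 2011] J. M. Hernández-Lobato, P. Morales-Mombiela, and A. Suárez. Gaussianity measures for detecting the direction of causal time series. In *Proceedings of the 22nd International Joint Conference on Artificial Intelligence*, 2011.

[Hernández-Lobato *et al.*, 2016] D. Hernández-Lobato, P. Morales-Mombiela, D. Lopez-Paz, and A. Suárez. Non-linear causal inference using Gaussianity measures. *Journal of Machine Learning Research*, 17, 2016. arXiv:1409.4573.

[Hyvärinen and Smith, 2013] A. Hyvärinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *Journal of Machine Learning Research*, 14:111–152, 2013.

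[Janzing, 2010] D. Janzing. On the entropy production of time series with unidirectional linearity. *Journal of Statistical Physics*, 138(4):767–779, 2010.

[Laplante *et al.*, 2026] F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

[Moreau and Macchi, 1996] E. Moreau and O. Macchi. High-order contrasts for self-adaptive source separation. *International Journal of Adaptive Control and Signal Processing*, 10(1):19–46, 1996.

[Shalvi and Weinstein, 1990] O. Shalvi and E. Weinstein. New criteria for blind deconvolution of nonminimum phase systems (channels). *IEEE Transactions on Information Theory*, 36(2):312–321, 1990.

[Zolotarev, 1976] V. M. Zolotarev. Metric distances in spaces of random variables and their distributions. *Mathematics of the USSR-Sbornik*, 30(3):373–401, 1976.
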